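# When Are Fuzzy Mode-Seeking Memberships Posterior Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the memberships of the fuzzy mode-seeking algorithm of Bonis and Oudot, which are hitting probabilities of cluster cores at a temperature $\beta$, are also the posterior probabilities of the clusters. We consider clusters of arbitrary shape observed through a small isotropic noise. Under a mild regularity assumption, we show that the memberships approach the posteriors for every configuration of clusters, interfaces included, if and only if $\beta=1$ and the tails of the noise are lighter than any power. For Gaussian noise we give an explicit error bound, of optimal order for finite mixtures. For Laplace noise we show that the random walk on the data recovers the posteriors at a nearly parametric rate in any dimension, up to a bias that is exponentially small in the separation. At other temperatures the posteriors are distorted by a Beta law. Finally, we show that the ratio of the expected loss to the Bayes error tends to an explicit function of $\beta$ which depends neither on the clusters nor on the noise.

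## 1. Introduction

A fuzzy clustering assigns to each data point a probability vector, whose entries are called memberships. It is tempting to read a membership of $0.9$ as a nine in ten chance that the point was produced by the cluster. This is legitimate after fitting a correct mixture model. Nonparametric methods fit no such model, and their memberships have no evident statistical meaning.

We study this issue for the algorithm of Bonis and Oudot [2], which builds on a proposal of Chen, Genovese and Wasserman [5]. Given a density $f$, it selects regions of high density, the *cluster cores*, and imitates on the data the diffusion

$$dY_t=\frac1\beta\nabla\log f(Y_t)\,dt+dB_t. \tag{1}$$

The membership $\mu_i(x)$ is the probability that the process started at $x$ reaches the $i$-th core first. Bonis and Oudot evaluate the output with a score that rewards closeness to the conditional law of the labels, and they leave the choice of $\beta$ open. Is there a temperature at which the memberships actually equal this conditional law?

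Related statements exist for spectral methods. Nadler et al. [9] connect the first nontrivial eigenfunction of a mixture of two Gaussians to the Bayes classifier by formal asymptotics. Schiebinger, Wainwright and Yu [10] and García Trillos, Hoffmann and Hosseini [8] describe the spectral embedding of a well-separated mixture. The latter show that the leading eigenspace at $\beta=2$ is close in $L^2(f)$ to the span of the square roots of the posteriors. However, interfaces carry little mass in this regime. Convergence in $L^2(f)$ therefore cannot tell a posterior from its square root, or from a hard assignment.

Exact identities are known for two processes obtained by reversing time. For Gaussian noise, the reverse diffusion of Anderson [1] ends at a sample from the posterior; see Bozorgnia [3, Theorem 3.1]. Its drift depends on time and requires the densities at all smaller noise levels, that is, a deconvolution of $f$. For Laplace noise, (1) at $\beta=1$ is an $h$-process of Doob [7], whose position when it is killed follows the posterior; see Christensen et al. [6, Section 3]. These identities single out $\beta=1$, but both rely on the noise being a stopped Brownian motion.

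We show that no such structure is needed. At $\beta=1$, the process (1), which only knows $f$, recovers the posteriors for all regular isotropic noises with light tails, and no other temperature does. In particular the temperature $\beta=2$, at which (1) samples from $f$, turns a posterior $p$ into $\frac2\pi\arcsin\sqrt p$.

## 2. The Algorithm and the Model

Let $\nu$ be a probability measure on $\mathbb R^d$ whose support $S$ is the union of $K\ge2$ disjoint nonempty compact sets $S_1,\dots,S_K$. We denote by $2\delta$ the smallest distance between two of them. Nothing else is assumed on $\nu$, so the clusters may be points, interleaved spirals or fractals. We write $d_S$ and $d_i$ for the distances to $S$ and $S_i$, and $A^r$ for the closed $r$-neighborhood of a set $A$.

We observe $X=Z+\sigma\xi$, where $Z$ has law $\nu$ and $\xi$ is independent of $Z$ with density $\varphi(x)=e^{-V(|x|)}$. The label $J$ is the index such that $Z\in S_J$. We let $f$ be the density of $X$ and
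$$p_i(x)=\mathbb P(J=i\mid X=x).$$
The noise satisfies the following conditions:

- $V:(0,\infty)\to\mathbb R$ is nondecreasing;
- for large $r$, $V$ is $C^2$ and $r|V''(r)|\le C_0V'(r)$;
- $rV'(r)$ has a limit $\gamma\in(d,\infty]$ as $r\to\infty$.

We say that the noise has *light tails* if $\gamma=\infty$. Examples are $V(r)=cr^q+\text{const}$ for any $q>0$, and the *Laplace noise*, whose density is the integrable fundamental solution of $1-\Delta$. Student noise has $\gamma<\infty$.

Given a sample $X_1,\dots,X_n$ from $f$, a kernel $\omega$ and a window size $h$, the algorithm of [2] at $\beta=1$ has three steps:

1. Build the graph with weights $\omega(|X_l-X_m|/h)$.
2. Compute cores $\mathcal C_1,\dots,\mathcal C_K$ with the ToMATo algorithm [4].
3. Return the probability $\hat\mu_i(X_l)$ that the random walk started at $X_l$ reaches $\mathcal C_i$, and does so before any other core.

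Other temperatures correspond to reweighted edges. The large-sample limit considered in [2] is the analogous probability $\mu_i=\mu_i^\beta$ for the diffusion (1), run until it hits a core or explodes. Theorem 3 below concerns $\hat\mu$, and our other results concern $\mu$.

## 3. Parameters selection

### 3.1 Prominence threshold and cores

We allow the cores to be any closed sets such that

$$S_i^{r_\sigma}\subset\mathcal C_i\subset S_i^{\delta/2}. \tag{2}$$

In statements where $\sigma\to0$, we assume $r_\sigma/\sigma\to\infty$.

The cores of [2] are the components of $\{\log f\ge\log f(x_i)-\tau/2\}$ containing the peaks $x_i$ of $\log f$ with prominence at least $\tau$. To see how they fit (2), suppose that the $S_i$ are connected and that $V(r)=cr^q+\text{const}$. Then $\sigma^q\log f\to-c\,d_S^q$ locally uniformly. For a small fixed $t>0$, the threshold $\tau=2c(t/\sigma)^q$ thus retains one peak per cluster, and its core lies between $S_i^{t-o(1)}$ and $S_i^{t+o(1)}$.

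### 3.2 Temperature parameter

To compare temperatures, we use losses of the form
$$\ell(\mu,j)=\ell_1(\mu_j)+\sum_{k\ne j}\ell_0(\mu_k),$$
where $\ell_0,\ell_1:[0,1]\to[0,\infty)$ are Hölder continuous of every order less than $1$ and $\ell_0(0)=\ell_1(1)=0$. We set $\bar\ell(u)=\ell_1(u)+\ell_0(1-u)$.

This covers the population versions of the two criteria of [2]. The first is the *$\epsilon$-entropic purity* $\mathbb E\log(\epsilon+\mu_J(X))$, maximized over the assignments of clusters to labels. It corresponds to $\ell_1(u)=\log\frac{1+\epsilon}{\epsilon+u}$ and $\ell_0=0$. The second is the *clustering entropy*, which up to its sign corresponds to $\ell_0(u)=\ell_1(u)=-u\log u$. The automatic rule of [2] selects the temperature at which this entropy varies fastest.

## 4. Calibration guarantees

We say that the memberships are *calibrated* if $\sup_U|\mu_i-p_i|\to0$ as $\sigma\to0$, for every $i$ and every compact $U\subset\mathbb R^d$.

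A *pass* is a point of $P_{ij}=S_i^\delta\cap S_j^\delta$ for some $i\ne j$. There is at least one pass, by the definition of $\delta$. Let $G_\beta$ be the distribution function of the $\mathrm{Beta}(1/\beta,1/\beta)$ law, and let
$$F_\beta(t)=G_\beta\Big(\frac1{1+e^{-t}}\Big),\qquad\text{so that}\qquad F_\beta'(t)\propto\cosh(t/2)^{-2/\beta}.$$

**Theorem 1.** *The memberships are calibrated for every $\nu$ if and only if $\beta=1$ and the noise has light tails. More precisely:*

*(i) If the tails are light and $\beta=1$, they are calibrated for every $\nu$.*

*(ii) If the tails are light and $x_\sigma$ converges to a point of $P_{ij}$, then for every $\beta>0$,*
$$\mu_i^\beta(x_\sigma)-G_\beta(p_i(x_\sigma))\to0.$$
*If $\beta\ne1$, there is no $\nu$ for which the memberships are calibrated.*

*(iii) If $\gamma<\infty$ and $\nu$ consists of two atoms of different masses, there is no $\beta$ for which they are calibrated.*

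Part (i) includes the points where many clusters meet. For Gaussian noise it has a nonasymptotic form. Let $N$ be the least number of sets of diameter at most $\delta/2$ that cover $S$. For $b\ge\delta$, let
$$\Lambda=\sup_{x\in S^b}\ -\log\int\exp\Big(-\frac{|x-z|^2-d_S(x)^2}{2\sigma^2}\Big)\nu(dz).$$

**Theorem 2.** *Let $\xi$ be standard Gaussian and $\beta=1$. Assume (2) with $r_\sigma=\sigma\sqrt{2d}$, and assume $\delta^2/\sigma^2\ge32\max(\Lambda,\,2\log(2Nb/\delta))$. Then, for every $x\in S^{b/2}$,*
$$\sum_i|\mu_i(x)-p_i(x)|\le70\,(\Lambda+2)\,\frac{\sigma^2}{\delta^2}\,\log N.$$

If each $S_i$ is a point, then $N=K$ and $\Lambda\le\max_i\log(1/\nu(S_i))$. The resulting order $\sigma^2/\delta^2$ is optimal (Section 5). If small balls of radius $r$ centered on $S$ have mass at least $cr^k$, then $\Lambda=O(\log(1/\sigma))$.

For Laplace noise we can treat the graph itself, with a fixed noise level and a fixed window size.

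**Theorem 3.** *Let $\xi$ be the Laplace noise. Let $\omega\ge0$ be bounded, supported in $[0,1]$ and positive near $0$. Fix $\sigma$ and $h$, and let the cores, which may depend on the data, satisfy (2) with $r_\sigma=2h$. Put $\iota=\max_i\sup_{\mathcal C_i}(1-p_i)$. There is a constant $C$ such that, for all $n\ge2$, with probability at least $1-1/n$,*
$$|\hat\mu_i(X_l)-p_i(X_l)|\le\iota+C\sqrt{\frac{\log n}{nf(X_l)}}\qquad\text{for all }i,l.$$
*Moreover $\iota\le e^{-(1+o(1))\delta/\sigma}$ as $\sigma\to0$.*

We now measure the cost of a wrong temperature. Its natural unit is the Bayes error $\mathcal E=\mathbb E[1-\max_ip_i(X)]$. Let $\mathcal R(\beta)=\mathbb E\,\ell(\mu^\beta(X),J)$ and
$$R_\ell(\beta)=\frac12\int_{\mathbb R}e^{t/2}\,\bar\ell(F_\beta(t))\,dt.$$

**Theorem 4.** *Assume that the noise has light tails, and let $\sigma\to0$. If $\beta<2$, then*
$$\mathcal R(\beta)/\mathcal E\to R_\ell(\beta)<\infty.$$
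*If $\beta\ge2$, then $\liminf\mathcal R(\beta)/\mathcal E\ge R_\ell(\beta)$, which is infinite whenever $\bar\ell(u)\ge c(1-u)$ near $u=1$ for some $c>0$.*

**Corollary 5.** *Assume light tails, and consider a finite grid of temperatures containing $1$.*

*(i) For every small enough $\epsilon>0$, and then every small enough $\sigma$, the $\epsilon$-entropic purity is maximized on the grid at $\beta=1$ only.*

*(ii) If the grid contains a value at least $2$, then for small $\sigma$ the steepest slope of the clustering entropy occurs on a grid interval whose right endpoint is at least $2$.*

On a fine grid and for well-separated clusters, the automatic rule therefore misses the temperature that maximizes the purity.

## 5. Examples

### 5.1 Three temperatures

For $\ell_1(u)=1-u$ and $\ell_0=0$, the quantity $\mathcal R$ is the mean membership not given to the true cluster. An integration by parts yields, for $\beta<2$,
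$$R_\ell(\beta)=\frac{\Gamma(1/\beta+1/2)\,\Gamma(1/\beta-1/2)}{\Gamma(1/\beta)^2}.$$

| $\beta$ | Membership at a pass | Value at $p=0.01$ | $\lim\mathcal R/\mathcal E$ |
|---|---|---|---|
| $1/2$ | $3p^2-2p^3$ | $0.0003$ | $3\pi/8$ |
| $1$ | $p$ | $0.01$ | $\pi/2$ |
| $2$ | $\frac2\pi\arcsin\sqrt p$ | $0.064$ | $\infty$ |

### 5.2 Two Gaussians on the line

Let $\nu$ be uniform on $\{\delta,-\delta\}$, with $S_1=\{\delta\}$, $\mathcal C_i=S_i^{\delta/2}$ and $\beta=1$. In the variable $t=\delta x/\sigma^2$ we have $p_1=(1+\tanh t)/2$. Between the cores, that is for $|t|\le\delta^2/2\sigma^2$, the derivative of $\mu_1$ is proportional to $f^{-2}$, hence to $e^{\sigma^2t^2/\delta^2}\cosh^{-2}t$. On this interval, $\frac{\delta^2}{\sigma^2}(e^{\sigma^2t^2/\delta^2}-1)\le t^2e^{|t|/2}$. Dominated convergence gives, for fixed $t$,
$$\frac{\delta^2}{\sigma^2}(\mu_1-p_1)\to\frac12\int_0^t\frac{u^2-\pi^2/12}{\cosh^2u}\,du.$$
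The limit is not identically zero, so the order in Theorem 2 cannot be improved.

## 6. Proofs

### 6.1 Background on the diffusion

Put $a=1/\beta$ and $v(r)=V(r/\sigma)$. Multiplying $f$ by a constant changes neither $\mu$ nor $p$. Except in Section 6.5, we therefore use the normalization
$$f_A(x)=\int_Ae^{v(\delta)-v(|x-z|)}\nu(dz),\qquad f=f_S,$$
where $A\subset S$ is a Borel set of positive mass. Note that $f\le1$ wherever $d_S\ge\delta$.

Let $p_A=f_A/f$. Let $\nu_{x,A}$ be the law of $Z$ given $X=x$ and $Z\in A$, and let $z_A$ be its mean. With $r=|x-z|$, we have outside the cores

$$s_A:=\nabla\log f_A=\int v'(r)\frac{z-x}r\,d\nu_{x,A},\qquad W_A:=\frac{\Delta f_A}{f_A}=\int\Big(v'^2-v''-\frac{d-1}rv'\Big)d\nu_{x,A}. \tag{3}$$

We use the index $i$ when $A=S_i$, and no index when $A=S$.

The generator of (1) is $L=\frac12\Delta+a\,s\cdot\nabla$. We only stop $Y$ at exit times of bounded open sets that avoid the cores. The drift is bounded on such sets, so these times are integrable and Dynkin's formula applies. Direct computation gives

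$$L\Big(\frac u{f^a}\Big)=\frac{\Delta u-a\,(W+(a-1)|s|^2)\,u}{2f^a},\qquad Lf^{-\theta}=-\frac\theta2f^{-\theta}\big(W-(1+\theta-2a)|s|^2\big). \tag{4}$$

The first identity is the classical ground state transform.

Suppose that $Lf^{-\theta}\le0$ outside the cores for some $\theta>0$. For $d_S(x)<b$, optional stopping gives

$$\mathbb P_x\big(Y\text{ reaches }\{d_S=b\}\text{ before the cores}\big)\le\Big(\sup_{d_S=b}f\big/f(x)\Big)^\theta. \tag{5}$$

A path leaving $S_i^\delta$ must meet $\{d_S=\delta\}$, and $f-f_i\le1$ on $S_i^\delta$. Hence

$$1-\mu_i\le f^{-\theta}\quad\text{and}\quad1-p_i\le1/f\qquad\text{on }S_i^\delta. \tag{6}$$

Finally, partition $S$ into at most $N$ Borel *cells* of diameter at most $\delta/2$, and discard those of mass zero. Each cell lies in one cluster. For cells $A,A'$ in different clusters we have $|z_A-z_{A'}|\ge\delta$, and we put $q_{AA'}=\sqrt{p_Ap_{A'}}$. Let $Q$ be the sum of the $q_{AA'}$ over these unordered pairs. By the Cauchy–Schwarz inequality, $1+Q\le N$. When $\beta=1$, we have $L\log f=\frac12(W+|s|^2)$, and (4) gives

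$$Lp_i=\frac12p_i(W_i-W)=\frac12\sum_{A\subset S_i,\ A'\not\subset S_i}q_{AA'}^2\,(W_A-W_{A'}), \tag{7}$$

$$Lq_{AA'}=q_{AA'}\Big(\frac{W_A+W_{A'}-2W}4-\frac{|s_A-s_{A'}|^2}8\Big). \tag{8}$$

By (7), the posterior only drifts while the label is uncertain. We will use (8) to show that this uncertainty is short-lived. The use of such Hellinger-type products as Lyapunov functions is borrowed from filtering theory.

### 6.2 Small-noise estimates

In this section the tails are light, so $M:=v'(\delta)\to\infty$. On any compact subinterval of $(0,\infty)$ and for small $\sigma$, the function $\log(v'/M)$ is $C_0$-Lipschitz in $\log r$. It also vanishes at $\delta$. Every sequence $\sigma\to0$ thus has a subsequence along which
$$(v-v(\delta))/M\to\Theta\quad\text{in }C^1_{\rm loc}(0,\infty),\qquad\Theta'>0,\quad\Theta(\delta)=0,\quad\Theta'(\delta)=1.$$
It is enough to prove our asymptotic statements along such subsequences. We call a quantity *negligible* if it is bounded by $e^{-cM}$ for some $c>0$ and all small $\sigma$, uniformly on the set under consideration. We write $d_A$ for the distance to the support of $\nu|_A$.

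**Lemma 6.** *(i) For fixed $r>0$, we have $f_A\le e^{-M(\Theta(r)+o(1))}$ on $\{d_A\ge r\}$ and $f_A\ge e^{-M(\Theta(r)+o(1))}$ on $\{d_A\le r\}$.*

*(ii) Uniformly on compact subsets of $\{d_A>0\}$, we have $\nu_{x,A}(|z-x|>d_A(x)+\eta)\to0$ for every $\eta>0$, and*
$$\frac{\log f_A}M\to-\Theta(d_A),\qquad\frac{W_A}{M^2}\to\Theta'(d_A)^2,\qquad\frac{s_A}M=\Theta'(d_A)\frac{z_A-x}{d_A}+o(1).$$

*Proof.* By compactness, the balls of radius $\eta$ centered on the support of $\nu|_A$ have $\nu|_A$-mass at least some $m(\eta)>0$. As $v$ is nondecreasing,
$$m(\eta)\,e^{v(\delta)-v(d_A+\eta)}\le f_A\le e^{v(\delta)-v(d_A)}.$$
This gives (i) and the limit of $M^{-1}\log f_A$. It also bounds the probability in (ii) by $m(\eta/2)^{-1}e^{v(d_A+\eta/2)-v(d_A+\eta)}$, which tends to $0$. The remaining limits follow from (3), since $v''$ and $v'/r$ are locally $O(M)$. ∎

**Lemma 7.** *(i) If $0<\theta<2a$, then (5) and (6) hold for small $\sigma$. In particular, $1-\mu_i$ and $1-p_i$ are negligible on $S_i^r$ for every $r<\delta$.*

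*(ii) There is $c_1\in(0,1)$ with the following property. Fix $0<\rho<\delta/4$, let $|d_S(x)-\delta|\le\delta/4$, and let $T$ be the exit time from the ball $\mathcal B(x,\rho)$. Then $d_S(Y_T)\le d_S(x)-c_1\rho$, except on an event of negligible $\mathbb P_x$-probability.*

*Proof.* Outside the cores, all the distances $r$ in (3) exceed $r_\sigma$, so $rv'(r)\to\infty$ uniformly. Thus $W=(1+o(1))\int v'^2d\nu_x$, while $|s|^2\le\int v'^2d\nu_x$. Since $1+\theta-2a<1$, we get
$$W-(1+\theta-2a)|s|^2\ge c\int v'^2d\nu_x.$$
With (4) and Lemma 6(i), this proves (i).

Taking $\theta=a$, we find $c_0>0$ such that $a(W+(a-1)|s|^2)\ge c_0^2M^2$ on $\{\delta/2<d_S<3\delta/2\}$. The function $u(y)=\sum_{k=1}^d\cosh(c_0M(y_k-x_k))$ satisfies $\Delta u=c_0^2M^2u$, so $L(u/f^a)\le0$ in the ball. On its boundary, $u\ge\frac12e^{c_0M\rho/\sqrt d}$. Therefore
$$\mathbb E_x\big[(f(x)/f(Y_T))^a\big]\le2d\,e^{-c_0M\rho/\sqrt d}.$$
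By Markov's inequality, $\log f(Y_T)-\log f(x)\ge c_0M\rho/(2a\sqrt d)$ outside an event of negligible probability. We conclude by Lemma 6(ii), since $\Theta'$ is bounded on $[\delta/2,3\delta/2]$. ∎

A pass $x\in P_{ij}$ is the midpoint of two points $z\in S_i$ and $z'\in S_j$ at distance $2\delta$. These are the only points of $S$ within distance $\delta$ of $x$. Indeed, any such point lies in a different cluster from $z$ or from $z'$, and must then be antipodal to it. In particular, the compact sets $P_{ij}$, $i<j$, are disjoint.

Fix a nonempty $P=P_{ij}$ and put
$$w=\log(f_i/f_j),\qquad g=\sqrt{f_if_j}.$$
For $0<\eta<a/2$, let $F_\pm$ be the distribution functions with densities proportional to $e^{\mp\eta t}F_\beta'(t)$. Then $F_-\le F_\beta\le F_+$, and $F_\pm\to F_\beta$ uniformly as $\eta\to0$.

**Lemma 8.** *There is a neighborhood of $P$, depending on $\eta$, on which the following holds for small $\sigma$.*

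*(i) For $k\ne i,j$, the functions $f_k$ and $p_k$ are negligible. Moreover,*
$$\Big|\frac{|\nabla w|^2}{4M^2}-1\Big|\le\eta,\qquad|\operatorname{div}(g\nabla w)|\le\eta M^2g,\qquad\Big|\frac{2Lw}{|\nabla w|^2}-a\tanh\frac w2\Big|\le\eta.$$

*(ii) Up to negligible errors, $\mu_i+\mu_j=1$ and $F_-(w)\le\mu_i\le F_+(w)$.*

*Proof.* The first claim follows from Lemma 6, as $d_k>\delta$ on $P$. By compactness, it remains for (i) to consider points $x_\sigma\to x\in P$. Let $z,z'$ be as above and $u=(z-x)/\delta$. By Lemma 6(ii), the measures $\nu_{x_\sigma,i}$ and $\nu_{x_\sigma,j}$ concentrate at $z$ and $z'$. Hence $s_i/M\to u$ and $s_j/M\to-u$, while $W_i/M^2$ and $W_j/M^2$ tend to $1$. It follows that
$$\nabla w=M(2u+o(1)),\qquad\nabla\log g=o(M),\qquad\Delta w=W_i-|s_i|^2-W_j+|s_j|^2=o(M^2),$$
and $s=\sum_kp_ks_k=M(\tanh(w/2)\,u+o(1))$. This proves (i).

Choose $\rho<\delta/4$ such that, on $P^{2\rho}$, part (i) holds and $d_k>\delta$ for $k\neq i,j$. Since $F_\pm''=-(a\tanh(t/2)\pm\eta)F'_\pm$, we have $L[F_+(w)]\le0\le L[F_-(w)]$ on $P^{2\rho}$.

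Start from $x\in P^{c_1\rho/2}$ and stop on leaving $\mathcal B(x,\rho)$. By Lemma 7(ii), outside an event of negligible probability, $Y_T$ lies within $\delta-c_1\rho/2$ of $S_i$ or of $S_j$. In the first case $w(Y_T)\ge cM$, so $1-F_\pm(w)$ is negligible at $Y_T$, and so is $1-\mu_i$. In the second case $F_\pm(w)$ and $1-\mu_j$ are negligible at $Y_T$. Since $\mu(x)=\mathbb E_x\mu(Y_T)$, optional stopping gives (ii). ∎

### 6.3 Proof of Theorem 1

**(i)** Choose $b>\max(\delta,\sup_Ud_S)$, and let $T$ be the exit time from $D=\{\delta/2<d_S<b\}$. Lemma 7(i) handles the points of $S^{\delta/2}$, so let $x\in U\cap D$. By (5), an exit through $\{d_S=b\}$ has negligible probability. By Lemma 7(i) again,

$$\mu_i(x)=\mathbb E_x\,p_i(Y_T)+o(1)=p_i(x)+\mathbb E_x\int_0^TLp_i(Y_t)\,dt+o(1). \tag{9}$$

On $\bar D$, Lemma 6 gives $L\log f\ge cM^2$, $|\log f|\le CM$ and $|W_A|\le CM^2$. In particular, $\mathbb E_xT=O(1/M)$.

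Let $c_2=\frac\delta2\min_{[\delta/2,b]}\Theta'(r)/r$ and fix $0<\eta\le c_2^2/8$. If $\eta'>0$ is small enough, Lemma 6(ii) gives the following alternative for small $\sigma$. It holds at every point of $\bar D$ and for all cells $A,A'$ in different clusters.

- If $\max(d_A,d_{A'})>d_S+\eta'$, then $q_{AA'}$ is negligible.
- Otherwise, $W_A$, $W_{A'}$ and $W$ are within $\eta M^2$ of one another. Moreover $|s_A-s_{A'}|\ge c_2M$, because $|z_A-z_{A'}|\ge\delta$.

By (7) and (8), we thus have on $\bar D$, up to negligible terms,
$$|Lp_i|\le\eta M^2Q,\qquad LQ\le-\frac{c_2^2}{16}M^2Q.$$
Dynkin's formula for $Q$ yields $M^2\,\mathbb E_x\int_0^TQ(Y_t)\,dt\le16N/c_2^2+o(1)$. Then (9) gives $|\mu_i(x)-p_i(x)|\le16N\eta/c_2^2+o(1)$, uniformly in $x$. As $\eta$ is arbitrary, (i) follows.

**(ii)** Lemma 8, with $\eta\to0$, gives $\mu_i-F_\beta(w)\to0$ and $p_i-F_1(w)\to0$ at $x_\sigma$. The stated limit follows since $F_\beta=G_\beta\circ F_1$.

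Now consider the segment $[z',z]$ through a pass $x$. By Lemma 7(i), $p_i\to1$ at its points between $x$ and $z$, and $p_i\to0$ at those between $x$ and $z'$. By continuity, every $p\in(0,1)$ equals $p_i(x_\sigma)$ for some $x_\sigma\to x$. For $\beta\ne1$ the function $G_\beta$ is not the identity, so calibration fails.

**(iii)** Let $z_1,z_2$ be the atoms and $x_0$ their midpoint. Now $v(r)-v(\delta)\to\gamma\log(r/\delta)$ in $C^1_{\rm loc}$. Near $x_0$, the functions $f_i$ thus converge in $C^1$ to $\nu(S_i)(|x-z_i|/\delta)^{-\gamma}$. Let $L^0$ and $p^0$ be the generator and the first posterior built from these limits, and define $w$, $s_i$ and $W_i$ from them as well. Then
$$\frac{2L^0p^0}{p^0(1-p^0)}=\Delta w+a(|s_1|^2-|s_2|^2)+(a-1)(2p^0-1)|\nabla w|^2.$$
At $x_0$ the first two terms vanish by symmetry, while $p^0\ne1/2$ and $\nabla w\ne0$. So $L^0p^0(x_0)\ne0$ if $a\ne1$. If $a=1$, the right-hand side equals
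$$W_1-W_2=\gamma(\gamma+2-d)\big(|x-z_1|^{-2}-|x-z_2|^{-2}\big),$$
which is nonzero at points arbitrarily close to $x_0$.

In both cases there is a ball $\mathcal B(x,\rho)$, avoiding the cores, on which $Lp^0$ has a constant sign and $|Lp^0|\ge c$ for small $\sigma$. The drifts are uniformly bounded there, so the exit time satisfies $\mathbb E_xT\ge c'$. Hence $|\mathbb E_xp^0(Y_T)-p^0(x)|\ge cc'$, whereas $\mathbb E_x\mu_1(Y_T)=\mu_1(x)$. So $\mu_1$ does not converge uniformly to $p^0$ on the closed ball, although $p_1$ does. ∎

### 6.4 Proof of Theorem 2

After rescaling we may take $\sigma=1$. Put $\lambda=\delta^2/32$, so that $\Lambda\le\lambda$. Let $t_A\ge0$ be the mean of $\frac12(|x-z|^2-d_S(x)^2)$ under $\nu_{x,A}$. Then (3) reads
$$s_A=z_A-x,\qquad W_A=2t_A+d_S^2-d.$$
On $S^b$ we have

$$\frac{\delta^2-d_S^2}2-\Lambda\le\log f\le\frac{\delta^2-d_S^2}2,\qquad t_A\le\Lambda+\log\frac1{p_A}. \tag{10}$$

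The last bound holds because the relative entropy of $\nu_{x,A}$ with respect to $\nu$ is nonnegative and at most $-t_A+\Lambda+\log(1/p_A)$.

Outside the cores $W\ge d_S^2/2$, so (5) and (6) hold with $\theta=1$. By (6) and (10), $\sum_i|\mu_i-p_i|\le4e^{-11\lambda}$ on $S^{\delta/2}$, which is less than the claimed bound.

Let $D$ and $T$ be as in Section 6.3, with the present $b$, and let $x\in D\cap S^{b/2}$. By (5), an exit through $\{d_S=b\}$ has probability at most $e^{\Lambda-3b^2/8}\le e^{-11\lambda}$. Hence

$$\sum_i|\mu_i(x)-p_i(x)|\le6e^{-11\lambda}+\mathbb E_x\int_0^T\sum_i|Lp_i|(Y_t)\,dt. \tag{11}$$

In $D$ we have $L\log f\ge\delta^2/16$, and (10) gives $\log f(Y_T)-\log f(x)\le b^2/8$. So $\mathbb E_xT\le2b^2/\delta^2$.

Let $q=q_{AA'}$. By (8), (10) and the inequality $q\log(1/q)\le\lambda q+e^{-\lambda}$,
$$Lq\le q\big(\Lambda+\log(1/q)-4\lambda\big)\le-2\lambda q+e^{-\lambda}.$$
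Summing over pairs and using the concavity of the logarithm, we get

$$L\log(1+Q)\le-2\lambda\frac Q{1+Q}+\frac{N^2}2e^{-\lambda}. \tag{12}$$

Next, since $q\le1/2$, we have $q^2|W_A-W_{A'}|\le q^2(2\Lambda+4\log(1/q))\le(\Lambda+2)q$. The second expression in (7) then gives $\sum_i|Lp_i|\le(\Lambda+2)Q$. The first gives $\sum_i|Lp_i|=\sum_ip_i|t_{S_i}-t_S|\le2t_S\le2\Lambda$. Together they yield
$$\sum_i|Lp_i|\le3(\Lambda+2)\frac Q{1+Q}.$$
By (12) and Dynkin's formula, the expectation in (11) is at most
$$\frac{3(\Lambda+2)}{2\lambda}\Big(\log N+\frac{N^2b^2}{\delta^2}e^{-\lambda}\Big)\le\frac{3(\Lambda+2)}{2\lambda}\Big(\log N+\frac14\Big).$$
As $N\ge2$ and $\lambda\ge2\log4$, the right-hand side of (11) is at most $2.1(\Lambda+2)\lambda^{-1}\log N$, which proves the theorem. ∎

### 6.5 Proof of Theorem 3

In this section $f=\sum_i f_i$ is a probability density again. Let $\omega_h$ be the function $\omega(|\cdot|/h)$, normalized to have integral $1$.

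Outside $S$ we have $\sigma^2\Delta f_i=f_i$. The spherical means of $f_i$ around a point $x$ are the regular radial solution of this equation. They are therefore $f_i(x)$ times the spherical means of $y\mapsto e^{y_1/\sigma}$ around $0$. For $x\notin S^{2h}$ this gives
$$\omega_h*f_i(x)=m_hf_i(x),\qquad m_h=\int\omega_h(y)\cosh(y_1/\sigma)\,dy>1.$$
By Jensen's inequality, we also have $\omega_h*\sqrt f\,(x)\le\sqrt{m_hf(x)}$.

Put $\varepsilon(x)=\sqrt{\log n/(nf(x))}$, and condition on $X_l=x\notin S^{2h}$. Both $f$ and $\nabla\log f$ are bounded outside $S^h$. Let $u$ be one of the functions $1,p_1,\dots,p_K,\sqrt{f(x)/f}$. The variables $\omega_h(x-X_m)u(X_m)$ are bounded by a constant, and for $m\ne l$ their variance is $O(f(x))$. By Bernstein's inequality, with probability at least $1-n^{-2}$, all these $u$ satisfy
$$\Big|\frac1n\sum_m\omega_h(x-X_m)u(X_m)-\omega_h*(fu)(x)\Big|\le C_1f(x)\big(\varepsilon(x)+\varepsilon(x)^2\big).$$

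Take a union bound over $l$, and let $\Pi$ be the transition operator of the walk. We obtain constants $c,C_2>0$ and $\varrho<1$ such that, with probability at least $1-1/n$,
$$|\Pi p_i-p_i|\le C_2\varepsilon,\qquad\Pi\varepsilon\le\varrho\,\varepsilon$$
at all data points outside $S^{2h}$ where $\varepsilon\le c$. This event does not involve the cores.

Choose $C>\max(1/c,\,C_2/(1-\varrho))$, and suppose that $\phi=|\hat\mu_i-p_i|-\iota-C\varepsilon$ has a positive maximum over the data. A maximizer lies outside the cores, by the definition of $\iota$, and it satisfies $\varepsilon<1/C$. There $\hat\mu_i=\Pi\hat\mu_i$, so
$$\phi\le\Pi\phi+C_2\varepsilon-C(1-\varrho)\varepsilon<\max\phi,$$
which is a contradiction.

Finally, on $\mathcal C_i$ we have $d_i\le\delta/2$ and $d_k\ge3\delta/2$ for $k\ne i$. The bound on $\iota$ follows from Lemma 6(i), since here $M\sim1/\sigma$ and $\Theta(r)=r-\delta$. ∎

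### 6.6 Proof of Theorem 4

Up to a common factor,
$$\mathcal R=\sum_k\int f_k\,\ell(\mu,k)\,dx,\qquad\mathcal E=\int\big(f-\max_kf_k\big)\,dx.$$
Integrating $\min(f_i,f_j)$ over arbitrarily small balls around a pass, we get $\mathcal E\ge e^{-o(M)}$ from Lemma 6. Negligible terms are therefore $o(\mathcal E)$.

Assume first that $\beta<2$. Choose $\alpha<1$ and $\theta<2a$ with $\alpha\theta>1$. Then choose $0<\kappa<\min(1/2,\ \alpha a-1/2)$. Note that $\ell(\mu,i)\le C(1-\mu_i)^\alpha$.

**Step 1: only the passes contribute.** Let $O$ be any open neighborhood of the set of passes. We show that its complement contributes negligibly to both integrals.

By compactness, there is $0<\rho<\delta/4$ such that every point outside $O$ is within $\delta+2\rho$ of at most one cluster. If $x\notin O$ and $|d_i(x)-\delta|\le c_1\rho/2$, Lemma 7(ii) takes the process to $S_i^{\delta-c_1\rho/2}$, except with negligible probability. By Lemma 7(i), we then have $1-\mu_i(x)\le e^{-c_3M}$ for some $c_3>0$. Choose $0<\zeta\le c_1\rho/2$ so small that $f\le e^{\alpha c_3M/2}$ on $\{d_S\ge\delta-\zeta\}$.

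On $S_i^{\delta+\zeta}\setminus O$, the functions $f_k$ with $k\ne i$ are negligible. So is $f_i(1-\mu_i)^\alpha$: where $d_i\ge\delta-\zeta$ this follows from the choice of $\zeta$, and elsewhere (6) bounds it by $f^{1-\alpha\theta}$. Lastly, the integral of $f$ outside $S^{\delta+\zeta}$ is at most $\int_{|y|\ge\delta+\zeta}e^{v(\delta)-v(|y|)}dy$. This is negligible, because $rv'(r)\ge d+1$ for all $r\ge\delta$ when $\sigma$ is small.

**Step 2: the log-odds are equidistributed.** Fix a nonempty $P=P_{ij}$ and a small $\eta$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $P$ and supported in $P^r$. We take $r$ so small that:

- Lemma 8 holds on $P^r$, and these sets are disjoint for different pairs $\{i,j\}$;
- the $\alpha$-th powers of the errors in Lemma 8(ii) remain negligible on $P^r$ after multiplication by $f$;
- $|\Theta'-1|\le\kappa$ on $[\delta-r,\delta+r]$.

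Put $I(\psi)=\int\chi\,g\,\psi(w)\,dx$ and $\psi_0(t)=\frac\kappa2e^{-\kappa|t|}$. We claim that every continuous $\psi$ with $|\psi|\le C_1\psi_0$ satisfies

$$\Big|I(\psi)-I(\psi_0)\int\psi\Big|\le C\,C_1\,\eta\,I(\psi_0)+\text{a negligible term}, \tag{13}$$

where $C$ depends only on $\kappa$.

First, $g\psi_0(w)$ is negligible on the support of $\nabla\chi$. Indeed, suppose there that $d_i\le d_j=\delta+t$, the other case being symmetric. Then $t\le r$, the number $t$ is bounded below by a positive constant, and $d_i\ge\delta-t$. Since $ge^{-\kappa|w|}\le f_i^{1/2-\kappa}f_j^{1/2+\kappa}$, Lemma 6 gives
$$\frac1M\log\big(ge^{-\kappa|w|}\big)\le\Big(\frac12-\kappa\Big)(1+\kappa)t-\Big(\frac12+\kappa\Big)(1-\kappa)t+o(1)=-\kappa t+o(1).$$

Now let $\Psi$ be the primitive of $\psi-\psi_0\int\psi$ that vanishes at $\pm\infty$. Then $|\Psi'|\le2C_1\psi_0$ and $|\Psi|\le2C_1\psi_0/\kappa$. Integrating by parts,
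$$\int\chi\Big(g\,\Psi'(w)|\nabla w|^2+\Psi(w)\operatorname{div}(g\nabla w)\Big)dx=-\int g\,\Psi(w)\,\nabla w\cdot\nabla\chi\,dx.$$
The right-hand side is negligible. Dividing by $4M^2$ and using Lemma 8(i), we obtain (13).

**Step 3: evaluation.** From now on, $I$ denotes the sum of these functionals over the nonempty $P_{ij}$ with $i<j$. It still satisfies (13). We have $f_i=ge^{w/2}$ and $f_j=ge^{-w/2}$. By Step 1 and Lemma 8, up to negligible terms,
$$\mathcal E=I(e^{-|t|/2}),\qquad|\mathcal R-I(\psi)|\le C\,I(\psi_\eta),$$
where
$$\psi(t)=e^{t/2}\bar\ell(F_\beta(t))+e^{-t/2}\bar\ell(F_\beta(-t)),\qquad\psi_\eta(t)=\cosh(t/2)\,(F_+(t)-F_-(t))^\alpha.$$

We have $1-F_\beta(t)\asymp e^{-at}$ as $t\to+\infty$, and $F_+-F_-\le Ce^{-(a-\eta)|t|}$. By the choice of $\kappa$, the functions $e^{-|t|/2}$, $\psi$ and $\psi_\eta$ are therefore bounded by $C_1\psi_0$, with $C_1$ independent of small $\eta$. Their integrals are $4$, $4R_\ell(\beta)$, and a number that tends to $0$ with $\eta$. Applying (13), and letting $\sigma\to0$ and then $\eta\to0$, we get $\mathcal R/\mathcal E\to R_\ell(\beta)$.

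If $\beta\ge2$, take $\alpha=1/2$ and $\kappa=1/4$. Step 2 and the evaluation of $\mathcal E$ are unchanged. We bound $\mathcal R$ from below by multiplying its integrand by $\chi\,\vartheta(w)$ and summing over the pairs, where $\vartheta:\mathbb R\to[0,1]$ is continuous with compact support. Step 3, applied to $\vartheta\psi$ and $\vartheta\psi_\eta$, gives $\liminf\mathcal R/\mathcal E\ge\frac14\int\vartheta\psi$. We then let $\vartheta$ increase to $1$. The last assertion of the theorem follows from $1-F_\beta(t)\asymp e^{-t/\beta}$. ∎

### 6.7 Proof of Corollary 5

We have $X\in\mathcal C_J$ with probability tending to $1$. For fixed $\epsilon$ and small $\sigma$, the best assignment of clusters to labels is thus the identity, and the purity equals $\log(1+\epsilon)-\mathcal R(\beta)$.

As $\epsilon$ decreases to $0$, $\bar\ell(u)$ increases to $-\log u$. Using the symmetry $t\mapsto-t$, we see that $R_\ell(\beta)$ increases to
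$$\frac12\int\cosh(t/2)\Big(-F_1\log F_\beta-(1-F_1)\log(1-F_\beta)\Big)dt.$$
This integral equals $\pi$ at $\beta=1$. By Gibbs' inequality it is strictly larger, possibly infinite, for every other $\beta$. For small $\epsilon$ we therefore have $R_\ell(\beta)>\pi\ge R_\ell(1)$ at all other points of the grid, and (i) follows from Theorem 4.

For the entropy, $\bar\ell$ is the binary entropy function, so $\bar\ell(u)\ge1-u$ near $1$. By Theorem 4, its increments between grid points below $2$ are $O(\mathcal E)$. Its increment from the last such point to the next one, divided by $\mathcal E$, tends to infinity. This gives (ii). ∎

## 7. Conclusion

For well-separated clusters and regular isotropic noise with light tails, fuzzy mode-seeking at $\beta=1$ computes the posterior probabilities of the labels. It needs neither a model for the clusters nor the law of the noise, and this temperature is that of the plain random walk on the kernel graph. This settles the choice of $\beta$ in this regime whenever memberships are to be read as probabilities. Our proofs use the fact that all clusters share the same isotropic noise, and our finite-sample bound is specific to Laplace noise. We do not know whether a modified walk can remain calibrated when the noise level varies from one cluster to another.

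## References

[1] B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12, 1982.

[2] T. Bonis and S. Oudot. A fuzzy clustering algorithm for the mode-seeking framework. arXiv:1406.7130.

[3] F. Bozorgnia. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.

[4] F. Chazal, L. Guibas, S. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. *Journal of the ACM*, 60(6), 2013.

[5] Y.-C. Chen, C. R. Genovese and L. Wasserman. A comprehensive approach to mode clustering. *Electronic Journal of Statistics*, 10, 2016.

[6] S. Christensen, J. Kallsen, C. Strauch and L. Trottner. Beyond fixed horizons: a theoretical framework for adaptive denoising diffusions. arXiv:2501.19373.

[7] J. L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 85, 1957.

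[8] N. García Trillos, F. Hoffmann and B. Hosseini. Geometric structure of graph Laplacian embeddings. *Journal of Machine Learning Research*, 22, 2021.

[9] B. Nadler, S. Lafon, R. Coifman and I. Kevrekidis. Diffusion maps: a probabilistic interpretation for spectral embedding and clustering algorithms. In *Principal Manifolds for Data Visualization and Dimension Reduction*, Springer, 2008.

[10] G. Schiebinger, M. J. Wainwright and B. Yu. The geometry of kernelized spectral clustering. *Annals of Statistics*, 43(2), 2015.
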